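\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\tO}{\widetilde O}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\polylog}{polylog}

\title{On efficient robust regression beyond the condition number}
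\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression from $\eps$-corrupted samples when the covariates are Gaussian, or more generally sub-Gaussian, with an unknown covariance whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$. Adil, B{\l}asiok, Chen and Sridharan recently obtained prediction error $O(\sigma\sqrt{\eps\kappa})$ from $\tO(d/\eps^4)$ samples in near-linear time. Here $\sigma$ is the noise level, $\kappa=\lambda_1/\lambda_d$, and they assume $\eps\kappa\lesssim1$.

We show that $\kappa$ can be replaced, both in the error and in the assumption, by the tail condition number $\kappa_k=\lambda_{k+1}/\lambda_d$, which may be smaller by an arbitrary factor. For $k\le d^{1/11}$ our algorithm uses $n=O(d/\eps)$ samples and $\tO(nd)$ time. For every $k$ it runs in polynomial time and has error $O(\sigma\sqrt{\eps\kappa_k}+\sigma\sqrt{d/n})$ once $n\gtrsim d+\eps^2k^2\log^4(k+2)$. Thus about $\sqrt n/\eps$ leading eigenvalues can be ignored. A low-degree lower bound, valid for every profile of eigenvalues, gives evidence that this number is optimal up to logarithmic factors.
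\end{abstract}

\section{Introduction}

A few corrupted observations can move the least squares estimator arbitrarily far. Efficient estimators that withstand such corruptions are now known, but their guarantees depend heavily on the covariance of the covariates. This paper identifies the part of its spectrum that matters. We work in the strong contamination model.

\begin{definition}[Robust linear regression]\label{def:model}
Let $g\in\R^d$ have mean zero and identity covariance, and be \emph{$K$-sub-Gaussian}: $\E e^{\ip{g,u}}\le e^{K^2\|u\|^2/2}$ for all $u$. A clean sample is
\[
X^*=\Sigma^{1/2}g,\qquad Y^*=\ip{X^*,\beta}+\eta,
\]
where $\eta$ is independent of $g$ and $\E\eta^2\le\sigma^2$, with $\sigma>0$. An adversary inspects $n$ independent clean samples and replaces at most $\eps n$ of them. From the resulting \emph{$\eps$-corrupted} samples $(X_i,Y_i)$, we seek $\widehat\beta$ with small prediction error $\|\widehat\beta-\beta\|_\Sigma$, where $\|u\|_\Sigma^2=u^\top\Sigma u$.
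\end{definition}

Gaussian covariates have $K=1$. We treat $K$ as a constant throughout.

\paragraph{Fast algorithms and the condition number.}
Let $\kappa$ be the condition number of $\Sigma$. Jambulapati, Li, Schramm and Tian \cite{JLST21} obtained error $O(\sigma\sqrt{\eps\kappa})$ in time $\tO(nd\sqrt\kappa/\eps)$ when $\eps\kappa\lesssim1$, using quadratically many samples. The main theorem of Adil, B{\l}asiok, Chen and Sridharan \cite[Theorem 1.2]{ABCS26} lowers the sample size to $\tO(d/\eps^4)$ for Gaussian covariates. They also give evidence that, in the worst case, neither the error nor the assumption can be improved with so few samples.

The assumption $\eps\kappa\lesssim1$ is fragile, because one large eigenvalue violates it. If all pairs of standardized features have correlation $1/2$, then $\kappa=d+1$, and the theorem tolerates only $\eps\lesssim1/d$. Robust estimation of all of $\Sigma$ removes the assumption, but known efficient methods then need at least about $\eps^2d^2$ samples \cite{DHPT25}. This raises the following question.
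\begin{center}
\emph{Which eigenvalues of $\Sigma$ must an efficient robust estimator with $n$ samples pay for?}
\end{center}
Our main result shows that it need not pay for the largest ones. We write $\lambda_1(\Sigma)\ge\dots\ge\lambda_d(\Sigma)$ for the eigenvalues and put $\lambda_j(\Sigma)=0$ for $j>d$.

\begin{theorem}[Robust regression with the tail condition number]\label{thm:main}
There are constants $c,C>0$, depending only on $K$, for which the following holds. In the setting of Definition~\ref{def:model}, let $0\le k\le d$ and $0<\mu\le L$ satisfy
\[
\lambda_d(\Sigma)\ge\mu,\qquad \lambda_{k+1}(\Sigma)\le L,
\]
and put $\kappa_k=L/\mu$. If $\eps\kappa_k\le c$ and
\[
n\ge C\bigl(d+\eps^2k^2\log^4(k+2)\bigr),
\]
then there is an algorithm that, from $n$ $\eps$-corrupted samples, returns $\widehat\beta$ such that with probability at least $9/10$,
\[
\|\widehat\beta-\beta\|_\Sigma\le C\sigma\bigl(\sqrt{\eps\kappa_k}+\sqrt{d/n}\bigr).
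\]
The algorithm runs in polynomial time for every $k$. For $k\le d^{1/11}$ it runs in time
\[
\tO\bigl(nd+\min\{nd\sqrt{\kappa_k},\,d^2/\eps\}\bigr).
\]
In particular, for such $k$, error $O(\sigma\sqrt{\eps\kappa_k})$ is achieved with $n=O(d/\eps)$ samples in time $\tO(nd)$.
\end{theorem}

The algorithm is given $\eps,k,\mu,L,\sigma$, and a crude bound $R\ge2$ with $\lambda_1(\Sigma)\le R\mu$ and $\|\beta\|_\Sigma\le R\sigma$. It knows nothing about the eigenvectors. The bound $R$ affects only the running time, through $\polylog R$ factors. Time counts arithmetic operations. For $k\ge1$ the near-linear bound uses fast rectangular matrix multiplication; without it, one adds $\tO(ndk)$. We have not optimized the exponent $1/11$.

The case $k=0$ already improves the sample size and running time of \cite[Theorem 1.2]{ABCS26}, under weaker distributional assumptions. That case follows the filter-then-Huber approach of \cite{PJL20}. Our main contribution is the case $k\ge1$.

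For example, let $\Sigma$ be the identity plus an arbitrary positive semidefinite matrix of rank $k$, and let $\eps$ be a small constant. We obtain error $O(\sigma\sqrt\eps)$ from $O(d/\eps)$ samples, in near-linear time for $k\le d^{1/11}$ and in polynomial time for $k\le\sqrt d/\log^2d$. The earlier fast algorithms give no guarantee once a single eigenvalue is much larger than $1/\eps$. See Table~\ref{tab}.

\begin{table}[h]
\centering\small
\caption{Algorithms for Gaussian covariates with unknown covariance, up to logarithmic factors. The second row preconditions by robust covariance estimation, as in \cite[Appendix A]{ABCS26}.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|}
\hline
Paper & Samples & Time & Error$/\sigma$ & Assumption\\\hline
\cite{DKS19} (Gaussian noise) & $d^2/\eps^2$ & polynomial & $\eps$ & $\eps\lesssim1$\\\hline
\cite{DHPT25} with \cite{JLST21} & $\eps^2d^{2+2\delta}+d^{1+\delta}+d/\eps$ & $n^{O(1/\delta)}$ & $\sqrt\eps$ & $\eps\lesssim1$\\\hline
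\cite{CAT20,JLST21} & $d/\eps$ & $nd\sqrt\kappa$ & $\kappa\sqrt\eps$ & $\eps\kappa^2\lesssim1$\\\hline
\cite{JLST21} & $d^2/\eps^3+d/\eps^4$ & $nd\sqrt\kappa/\eps$ & $\sqrt{\eps\kappa}$ & $\eps\kappa\lesssim1$\\\hline
\cite{ABCS26} & $d/\eps^4$ & $nd\sqrt\kappa/\eps$ & $\sqrt{\eps\kappa}$ & $\eps\kappa\lesssim1$\\\hline
This work, $k\le d^{1/11}$ & $d/\eps$ & $nd$ & $\sqrt{\eps\kappa_k}$ & $\eps\kappa_k\lesssim1$\\\hline
This work, any $k$ & $d/(\eps\kappa_k)+\eps^2k^2$ & polynomial & $\sqrt{\eps\kappa_k}$ & $\eps\kappa_k\lesssim1$\\\hline
\end{tabular}
\end{table}

\paragraph{The number of eigenvalues that can be ignored.}
Theorem~\ref{thm:main} allows $k$ up to $\sqrt n/\eps$, apart from logarithmic factors. The hard instances of \cite{ABCS26} have $d-1$ equal eigenvalues, so they neither contradict the theorem nor address other spectra. We give evidence that $\sqrt n/\eps$ is the right threshold for every spectral profile.

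\begin{theorem}[Informal, see Theorem~\ref{thm:lb} and Lemma~\ref{lem:red}]\label{thm:lbinf}
Fix any $\Lambda=\mathrm{diag}(\ell_1,\dots,\ell_d)$ with $\ell_1\ge\dots\ge\ell_d\ge\mu$, and any $k<d$ with $\kappa_k=\ell_{k+1}/\mu\ge2$. Consider Gaussian covariates with $\mu I\preceq\Sigma\preceq\Lambda$ and noise variance at most $1$. An estimator with error at most $10^{-3}\min\{1,\sqrt{\eps\kappa_k}\}$ solves a testing problem on which polynomials of degree $D$ have advantage $1+o(1)$ whenever $k\le n=o(\eps^2k^2/D^2)$.
\end{theorem}

Theorem~\ref{thm:main} applies to the same class with $L=\ell_{k+1}$. The two results therefore involve the same quantity $\sqrt{\eps\kappa_k}$, at indices $k$ that differ by logarithmic factors. For a power law $\ell_j=\mu(d/j)^a$ with $\sqrt n/\eps\ll d$, this quantity is $\sqrt\eps\,(\eps d/\sqrt n)^{a/2}$ up to logarithmic factors, whereas $\sqrt{\eps\kappa}=\sqrt\eps\,d^{a/2}$. The remaining term $\sigma\sqrt{d/n}$ is necessary even without corruption.

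\section{Related Work}

\paragraph{Robust regression.}
Besides the work in Table~\ref{tab}, sum-of-squares algorithms achieve error independent of $\kappa$ from at least quadratically many samples \cite{KKM18,BP21}. Pensia, Jog and Loh \cite{PJL20} proposed filtering the covariates and then minimizing the Huber loss, and analyzed this for well-conditioned $\Sigma$. Our last stage is a preconditioned version of their estimator. A few outlying eigenvalues are known to be harmless in some problems without corruption, such as linear systems \cite{DY24} and sparse regression \cite{KKMR23}. We know of no earlier guarantee of this kind for regression under strong contamination.

\paragraph{Algorithmic robust statistics.}
We use the downweighting step of \cite{DHL19} and a matrix-power potential as in \cite{DKKLT22,DKPP23}. The idea of filtering until the covariance is small outside a low-dimensional subspace comes from list-decodable mean estimation \cite{DKKLT21}.

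Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT25} reduce robust covariance estimation to certifying sparse singular values. In dimension $k$, their certificates reach the sample threshold $\eps^2k^2$ up to a factor $k^{\delta}$ in polynomial time. Our low-dimensional stage builds on that reduction, and we do not claim the threshold as new. We need a certificate that tolerates adversarial perturbations of all the points, so we prove the version that we use. The passage from Gaussian to sub-Gaussian data is the technique of \cite{DHPT24}.

\paragraph{Lower bounds for statistical problems.}
Matching the moments of the covariates conditionally on the label is due to \cite{DKS19}, and was extended to large $\kappa$ in \cite{ABCS26}. Our low-degree calculation follows \cite{MW21}. Low-degree bounds are evidence of hardness, and they do not prove it for all efficient algorithms.

\section{Technical Overview}

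\subsection{Removing the Largest Eigenvalues}

Suppose that we know a matrix $\Gamma$ within constant factors of $\Sigma+LI$. We can then filter the covariates until their second moment is $O(\Gamma)$, which is $O(\kappa_k\Sigma)$. The Huber loss has a bounded derivative, so the surviving outliers change its gradient by only $O(\sigma\sqrt{\eps\kappa_k})$ in the norm dual to $\|\cdot\|_\Sigma$. The task is therefore to find $\Gamma$, which we do in two stages.

\paragraph{Locating the large directions.}
We alternate between projecting out $O(k)$ top directions of the weighted data and filtering what remains. After a projection, no $k$ directions carry much of the potential. The unknown large eigenvalues then cannot cause the filter to remove too many clean points. After $\tO(1)$ rounds we have a subspace of dimension $\tO(k)$ outside which $\Sigma$ is $O(L)$.

\paragraph{Estimating the covariance in that subspace.}
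We cannot simply run a robust covariance estimator on the projected points, because they are not independent samples. The subspace depends on the outliers, and the outliers depend on all the clean data. Sample splitting does not remove this dependence.

We use only the following structure. Each projected clean point has the form $Th_i+\xi_i$, where the $h_i\in\R^k$ are i.i.d.\ coordinates in the true top eigenspace, and the $\xi_i$ have second moment $O(L)$. The map $T$ and the vectors $\xi_i$ may be adversarial. We filter with a semidefinite relaxation whose feasible cone is invariant under linear maps, which handles $T$. A ridge term of order $L$ absorbs the $\xi_i$. A subsample of $\tO(k^2)$ points suffices, so the size of the program is polynomial in $k$, up to logarithmic factors.

\subsection{A Lower Bound for Every Spectrum}

We hide one direction of small variance in the span of the first $k+1$ coordinates, and let the label depend on it. Given the label $y$, corrupting a fraction of order $\eps(1+y^2)$ is enough to match three Gaussian moments in that direction. The first unmatched moment has size $O(1/\eps)$, which leads to the threshold $\eps^2k^2$.

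\section{Preliminaries}

\subsection{Organization}
Section~\ref{sec:ub} proves Theorem~\ref{thm:main}. Section~\ref{sec:lb} proves the lower bound.

\subsection{Notation}
Constants in $O(\cdot)$ and $\lesssim$ depend only on $K$, and $\tO(\cdot)$ hides $\polylog(nR/\eps)$ factors. For matrices, $\|\cdot\|$ is the operator norm and $\ip{A,A'}=\tr(A^\top A')$. We write $A\asymp A'$ if $cA'\preceq A\preceq CA'$ for constants $c,C>0$.

The set $G$ consists of the uncorrupted indices, and $B=[n]\setminus G$. The variables behind the $i$th clean sample are $g_i,\eta_i,X_i^*$; they are defined for $i\in B$ as well. For vectors $x_1,\dots,x_n$ and weights $w\in[0,1]^n$, let
\[
M_{w,S}=\frac1n\sum_{i\in S}w_ix_ix_i^\top,\qquad M_w=M_{w,[n]}.
\]
We call $w$ \emph{safe} if $\sum_{i\in G}(1-w_i)\le\sum_{i\in B}(1-w_i)$. For safe $w$, the vector $a=w\mathbf 1_G$ satisfies
\begin{equation}\label{eq:safe}
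\sum_i(1-a_i)\le2|B|.
\end{equation}

Let $\cM$ be the cost of a matrix product whose three dimensions are $n$, $d$ and $k+1$, in any order. Always $\cM=O(nd(k+1))$. Coppersmith's algorithm computes a product with dimensions $d,d,d^{0.1}$ in $d^2\polylog d$ operations \cite{Cop82}; see \cite[Appendix C]{Wil14} for the operation count. By the transposition principle, the order of the dimensions is immaterial. Hence $\cM=\tO(nd)$ when $n\ge d$ and $k\le d^{1/11}$.

\section{Robust Regression with the Tail Condition Number}\label{sec:ub}

\subsection{Concentration Inequalities and Algorithmic Tools}

\begin{fact}[Stability]\label{fact:stable}
There are constants $\gamma\in(0,1)$ and $C$ with the following property. Let $g_1,\dots,g_n$ be i.i.d.\ as in Definition~\ref{def:model}, with $n\ge Cd$. With probability at least $0.99$ they are \emph{stable}, meaning that
\[
\tfrac12I\preceq\frac1n\sum_ia_ig_ig_i^\top\preceq2I\quad\text{for all $a\in[0,1]^n$ with }\sum_i(1-a_i)\le\gamma n.
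\]
\end{fact}
\begin{proof}
By \cite[Theorem 4.6.1]{Ver18}, a matrix with $N$ such rows has all singular values within $O(\sqrt d+t)$ of $\sqrt N$, with probability at least $1-2e^{-t^2}$. For the full sample this gives $\frac34I\preceq\frac1n\sum_i g_ig_i^\top\preceq2I$. Now take a union bound over all sets $S$ of size $N=\lceil\gamma n\rceil$, with $t^2=N\log(en/N)+10$. For small $\gamma$ and large $C$, it gives $\|\sum_{i\in S}g_ig_i^\top\|\le n/4$. Finally, $\mathbf 1-a$ is dominated by a convex combination of indicators of such sets.
\end{proof}

\begin{fact}[Matrix Rosenthal inequality {\cite[Theorem 5.1]{Tro16}}]\label{fact:ros}
For independent positive semidefinite $N\times N$ random matrices $S_i$,
\[
\E\Bigl\|\sum_iS_i\Bigr\|\le2\Bigl\|\sum_i\E S_i\Bigr\|+O(\log 2N)\,\E\max_i\|S_i\|.
\]
\end{fact}

\begin{fact}[Talagrand's comparison inequality {\cite[Corollary 8.6.3]{Ver18}}]\label{fact:tal}
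If $h\in\R^N$ is $K$-sub-Gaussian, $h'\sim\cN(0,I_N)$, and $f$ is a seminorm, then $\E f(h)\le O(K)\,\E f(h')$.
\end{fact}

\begin{fact}[Subspace iteration]\label{fact:pca}
Let $A\succeq0$ be $d\times d$, let $j\ge2$ and $q\ge1$, and let $\delta\in(0,1)$. Using $O(q\log(2d/\delta))$ products of $A$ with $d\times(2j+1)$ matrices, one can find a subspace $\mathcal V\subseteq\mathrm{range}(A)$ of dimension at most $2j+1$ with the following property. With probability at least $1-\delta$, every unit vector $u\perp\mathcal V$ has $u^\top Au\le(1+1/q)\lambda_{j+1}(A)$.
\end{fact}
\begin{proof}
Let $\mathcal V$ be the range of $A^t\Omega$, where $\Omega$ is a $d\times(2j+1)$ Gaussian matrix, and let $\Pi$ project onto $\mathcal V$. By \cite[Theorem 10.5]{HMT11}, $\E\|(I-\Pi)A^t\|_F\le\sqrt{2d}\,\lambda_{j+1}(A)^t$. (If $2j+1>d$, the left side is zero.) For a unit vector $u\perp\mathcal V$ we have $(u^\top Au)^t\le u^\top A^tu\le\|(I-\Pi)A^t\|_F$. Apply Markov's inequality and take $t$th roots.
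\end{proof}

\begin{fact}[Downweighting, cf.\ \cite{DHL19}]\label{fact:down}
Let $w$ be safe, let $\tau_i\ge0$, and put $\tau_{\max}=\max\{\tau_i:w_i>0\}$.
\begin{enumerate}
\item[(a)] If $\sum_{i\in G}w_i\tau_i<\frac12\sum_iw_i\tau_i$, then the weights $w_i(1-\tau_i/\tau_{\max})$ are safe and have smaller support.
\item[(b)] Given $\theta>0$ with $\sum_{i\in G}w_i\tau_i\le\theta$, one can find safe weights $w'\le w$ with $\sum_iw'_i\tau_i\le2\theta$ in time $n\polylog(2+n\tau_{\max}/\theta)$.
\end{enumerate}
\end{fact}
\begin{proof}
The update removes weight $w_i\tau_i/\tau_{\max}$ from index $i$, which proves (a). For (b), take $w'_i=w_i(1-\tau_i/\tau_{\max})^t$ with the least $t\ge0$ for which $\sum_iw_i'\tau_i\le2\theta$. Before each of these $t$ updates the total score exceeds $2\theta$, so safety is preserved. The total score after $t\ge1$ updates is at most $n\tau_{\max}/t$, so binary search finds $t$.
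\end{proof}

The main step towards Theorem~\ref{thm:main} is the following result.

\begin{theorem}[Robust preconditioning]\label{thm:pre}
Assume the hypotheses of Theorem~\ref{thm:main}, with $\eps\kappa_k\le c$ weakened to $\eps\le c$. In time $\tO(\cM+dk^2+k^{22})$ one can compute an invertible matrix $W$ and all the vectors $WX_i$ such that the following holds with probability at least $0.95$. The vectors $g_1,\dots,g_n$ are stable, and $\Gamma=(W^\top W)^{-1}$ satisfies
\[
\Sigma+LI\preceq\Gamma\preceq O(1)\cdot(\Sigma+LI).
\]
\end{theorem}

We prove it in Section~\ref{sec:pre}, apart from a random matrix estimate that is deferred to Section~\ref{sec:cert}. Section~\ref{sec:huber} then deduces Theorem~\ref{thm:main}.

\subsection{Proof of Theorem~\ref{thm:pre}}\label{sec:pre}

We begin with the filter that locates the large directions.

\begin{lemma}[Filtering with deflation]\label{lem:defl}
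Let $n\ge d$, and let $x_1,\dots,x_n\in\R^d$ satisfy $\|M_{\mathbf 1,G}\|\le R$ and $\lambda_{k+1}(M_{\mathbf 1,G})\le1$. In time $\tO(\cM+dk^2)$ one can compute weights $w$ and a matrix $U$ with $O(k\log^2(nR))$ orthonormal columns such that, with probability at least $0.99$, $w$ is safe and
\[
\|PM_wP\|\le32,\qquad\text{where }P=I-UU^\top.
\]
If $k=0$, then $P=I$.
\end{lemma}

\begin{proof}
Let $p=\lceil\log_2(2d)\rceil$ and $q=2p+1$. We maintain safe weights $w$, an orthogonal projection $P$, and a number $\Phi$ with
\begin{equation}\label{eq:inv}
\tr\bigl((PM_wP)^q\bigr)\le\Phi.
\end{equation}
Initially $P=I$, $w_i=\mathbf 1[\|x_i\|^2\le nR]$ and $\Phi=(nR)^q$. No index of $G$ loses weight, since $x_ix_i^\top\preceq nM_{\mathbf 1,G}$ for $i\in G$. Also $\tr M_w\le nR$, so \eqref{eq:inv} holds. While $\Phi>32^q$, perform the following round.
\begin{enumerate}
\item If $k\ge1$, apply Fact~\ref{fact:pca} to $A=PM_wP$ with $j=50k$, and remove the resulting subspace from the range of $P$. Let $M=PM_wP$ for the new $P$.
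\item Using a Johnson--Lindenstrauss sketch with $\tO(1)$ rows, compute scores that satisfy
$\frac1n\|M^px_i\|^2\le\tau_i\le\frac2n\|M^px_i\|^2$ for all $i$.
\item Apply Fact~\ref{fact:down}(b) with $\theta=\Phi/4$ to get $w'$. Replace $(w,\Phi)$ by $(w',\Phi/2)$.
\end{enumerate}
There are $O(\log^2(nR))$ rounds. With fresh randomness in each, all randomized steps succeed with probability at least $0.99$. We check that a round preserves the invariant.

By interlacing, $\tr M^q\le\tr A^q\le\Phi$. Since $\lambda_{j+1}(A)^q\le\Phi/j$, Step 1 ensures
\[
k\|M\|^q\le\frac{e\Phi}{50}\le\frac\Phi{16},
\]
which is trivial for $k=0$. By H\"older's inequality and $\Phi^{1/q}>32$,
\[
\tr M^{q-1}\le d^{1/q}\Phi^{1-1/q}\le\frac\Phi{16}.
\]
The matrix $N=PM_{w,G}P$ satisfies $N\preceq M$ and $\lambda_{k+1}(N)\le1$. Hence $N\preceq I+\|M\|\Pi$ for a projection $\Pi$ of rank $k$, and
\[
\sum_{i\in G}w_i\tau_i\le2\ip{M^{q-1},N}\le2\bigl(\tr M^{q-1}+k\|M\|^q\bigr)\le\frac\Phi4.
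\]
So $w'$ is safe, and $M'=PM_{w'}P$ satisfies $\ip{M^{q-1},M'}\le\sum_iw_i'\tau_i\le\Phi/2$.

We have $0\preceq M'\preceq M$. If $u$ is a unit eigenvector of $M'$ with eigenvalue $a$, Jensen's inequality gives $u^\top M^{q-1}u\ge(u^\top Mu)^{q-1}\ge a^{q-1}$. Multiplying by $a$ and summing over an eigenbasis, we get $\tr (M')^q\le\ip{M^{q-1},M'}\le\Phi/2$. This is \eqref{eq:inv} for the next round. At termination, \eqref{eq:inv} gives $\|PM_wP\|\le32$.

We store $P$ as $I-UU^\top$, and each round adds $O(k)$ columns to $U$. A round uses $\tO(1)$ products of cost $\cM$, and $\tO(dk^2)$ operations for projection and orthogonalization. Step 3 costs $\tO(n)$, because $\tau_{\max}\le2R\Phi$.
\end{proof}

For the second stage we relax the search for a direction in which a few points carry much of the variance.

\begin{definition}\label{def:cone}
Fix $m\ge1$ and $\zeta\in(0,1]$. Let $\cK_r$ be the cone of positive semidefinite block matrices $Q=(Q_{ij})_{0\le i,j\le m}$ in which every block is a \emph{symmetric} $r\times r$ matrix, and
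\[
Q_{0i}=Q_{ii}\quad(1\le i\le m),\qquad\sum_{i=1}^mQ_{ii}\preceq\zeta m\,Q_{00}.
\]
For $h=(h_1,\dots,h_m)\in(\R^k)^m$, let
\[
\val_\zeta(h)=\max\Bigl\{\frac1m\sum_{i=1}^mh_i^\top Q_{ii}h_i:\ Q\in\cK_k,\ \tr Q_{00}\le1\Bigr\}.
\]
\end{definition}

We use three properties of these cones.
\begin{enumerate}
\item[(K1)] $0\preceq Q_{ii}\preceq Q_{00}$. To see this, test $Q$ on the vector with $u$ in block $0$ and $-u$ in block $i$.
\item[(K2)] If $Q\in\cK_r$ and $T\in\R^{r\times k}$, then $(T^\top Q_{ij}T)_{i,j}\in\cK_k$.
\item[(K3)] If $|S|\le\zeta m$, $a=(1,\mathbf 1_S)$ and $v\in\R^r$, then $(a_ia_jvv^\top)_{i,j}\in\cK_r$.
\end{enumerate}

The next lemma is deterministic. In particular, $T$ and the $\xi_i$ may depend on $h$ in any way.

\begin{lemma}[Covariance estimation under perturbations]\label{lem:low}
Let $z_1,\dots,z_m\in\R^r$, $\nu>0$ and $0<\zeta\le\gamma/2$ be given. Suppose that $[m]=G'\sqcup B'$ with $|B'|\le\zeta m$, and that
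\[
z_i=Th_i+\xi_i\quad(i\in G'),\qquad\frac1m\sum_{i\in G'}\xi_i\xi_i^\top\preceq\nu I,
\]
where $h_1,\dots,h_m\in\R^k$ are stable and $\val_\zeta(h)\le1/100$. Then in time $O(m(mr)^{6.5}\log(2mr/\zeta))$ one can compute $\Gamma_0$ with
\[
\tfrac14(TT^\top+\nu I)\preceq\Gamma_0\preceq104\,(TT^\top+\nu I).
\]
\end{lemma}

\begin{proof}
In this proof $M_w=\frac1m\sum_iw_iz_iz_i^\top$, and safety refers to $(G',B')$. Write $\Gamma_w=M_w+50\nu I$. Start from $w=\mathbf 1$. In each round, compute a feasible point within $1/4$ of the optimum of
\begin{equation}\label{eq:sdp}
\text{maximize }\ \frac1m\sum_iw_iz_i^\top Q_{ii}z_i\quad\text{subject to }\ Q\in\cK_r,\ \ \ip{Q_{00},\Gamma_w}\le1.
\end{equation}
If its value is at most $1/4$, output $\Gamma_0=\Gamma_w$. Otherwise update $w$ as in Fact~\ref{fact:down}(a), with $\tau_i=z_i^\top Q_{ii}z_i/m$.

\emph{The weights stay safe.} Suppose that $w$ is safe. By \eqref{eq:safe} and stability,
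\[
\tfrac12TT^\top\preceq\frac1m\sum_{i\in G'}w_i(z_i-\xi_i)(z_i-\xi_i)^\top\preceq2M_w+2\nu I,
\]
and therefore
\begin{equation}\label{eq:lower}
TT^\top+\nu I\preceq4\Gamma_w.
\end{equation}
Every feasible $Q$ thus has $\ip{Q_{00},TT^\top}\le4$, and also $\nu\tr Q_{00}\le1/50$. Using (K2) for the first term below and (K1) for the second,
\begin{align*}
\sum_{i\in G'}w_i\tau_i&\le\frac2m\sum_{i=1}^mh_i^\top T^\top Q_{ii}Th_i+\frac2m\sum_{i\in G'}\xi_i^\top Q_{ii}\xi_i\\
&\le2\val_\zeta(h)\ip{Q_{00},TT^\top}+2\nu\tr Q_{00}\le0.12.
\end{align*}
An update occurs only when the total score exceeds $1/4$, so Fact~\ref{fact:down}(a) applies. The weights remain safe, and there are at most $m$ updates.

\emph{The output is accurate.} At termination the optimum of \eqref{eq:sdp} is at most $1/2$. Applying (K3) with $S=B'$ gives $M_{w,B'}\preceq\frac12\Gamma_w$. Stability gives $M_{w,G'}\preceq4TT^\top+2\nu I$. Hence
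\[
\Gamma_w\preceq2(M_{w,G'}+50\nu I)\preceq8TT^\top+104\nu I.
\]
The lower bound is \eqref{eq:lower}.

\emph{Running time.} After a change of basis that sends $\Gamma_w$ to $I$, the feasible set of \eqref{eq:sdp} becomes $\{Q\in\cK_r:\tr Q_{00}\le1\}$, by (K2). This set has radius at most $m+1$, and by (K1) the objective takes values in $[0,1]$ on it. Let $a_0=1$, and let $a_1,\dots,a_m$ be independent Bernoulli variables of mean $\zeta/2$. Within the subspace defined by the equality constraints, the set contains a ball of radius $(\zeta/2mr)^{O(1)}$ around $\frac1{2r}\E[aa^\top]\otimes I_r$. Started there, the barrier method takes $O(\sqrt{mr}\log(2mr/\zeta))$ Newton steps \cite[Theorem 2.4.1]{Ren01}. There are $O((mr)^2)$ variables, so each step costs $O((mr)^6)$.
\end{proof}

The remaining ingredient is proved in Section~\ref{sec:cert}.

\begin{lemma}\label{lem:cert}
There are constants $\zeta_0\in(0,\gamma/2]$ and $C$ with the following property. Let $k\ge1$, $\zeta\le\zeta_0$ and $m\ge C(k+\zeta^2k^2\log^4(k+2))$. If $h_1,\dots,h_m\in\R^k$ are independent and $K$-sub-Gaussian, then $\val_\zeta(h)\le1/100$ with probability at least $0.99$.
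\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
We work on the event that $g_1,\dots,g_n$ are stable. If $k=0$, take $\Gamma=2LI$. Assume from now on that $k\ge1$ and $\eps\le\delta:=\zeta_0/10^4$.

\paragraph{The subspace.}
By stability, the vectors $x_i=X_i/\sqrt{2L}$ satisfy $M_{\mathbf 1,G}\preceq\Sigma/L$, so Lemma~\ref{lem:defl} applies. It returns $U\in\R^{d\times r}$ with $r\le\bar r$, where $\bar r=\tO(k)$ is a deterministic bound that we take to be at least $k$. Its weights are safe, so \eqref{eq:safe} and stability give $M_w\succeq\Sigma/(4L)$. Consequently
\begin{equation}\label{eq:outside}
P\Sigma P\preceq128LI.
\end{equation}
If $r=0$, take $\Gamma=129LI$. Otherwise, let the columns of $V\in\R^{d\times k}$ be top $k$ orthonormal eigenvectors of $\Sigma$, and define
\[
z_i=U^\top X_i,\quad h_i=V^\top g_i,\quad T=U^\top\Sigma^{1/2}V,\quad\xi_i=U^\top\Sigma^{1/2}(I-VV^\top)g_i.
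\]
Then $z_i=Th_i+\xi_i$ for $i\in G$. Whatever $U$ is, we have
\begin{equation}\label{eq:split}
TT^\top\preceq U^\top\Sigma U\preceq TT^\top+LI,\qquad\frac1n\sum_{i=1}^n\xi_i\xi_i^\top\preceq2LI.
\end{equation}
The matrix $V$ is deterministic, so the $h_i$ are i.i.d., isotropic and $K$-sub-Gaussian.

\paragraph{The subsample.}
Put $\nu=10^4L$ and $m_0=C_1\bar r^2\log^4(\bar r+2)$ for a large constant $C_1$.

If $n\le m_0$, apply Lemma~\ref{lem:low} to all the $z_i$, with $\zeta=\eps$ and $G'=G$. The $h_i$ inherit stability from the $g_i$. By Lemma~\ref{lem:cert} and the assumption on $n$, we have $\val_\eps(h)\le1/100$ with probability at least $0.99$.

If $n>m_0$, form $S\subseteq[n]$ by keeping each index independently with probability $m_0/n$, and let $m=|S|$. We apply Lemma~\ref{lem:low} to $(z_i)_{i\in S}$ with $\zeta=\zeta_0$, aborting if $m>2m_0$. To check its hypotheses, let
\[
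\widetilde B=B\cup\{i:\|\xi_i\|^2>2Lr/\delta\},\qquad B'=S\cap\widetilde B,\qquad G'=S\setminus\widetilde B.
\]
Taking traces in \eqref{eq:split} shows that $|\widetilde B|\le2\delta n$. The set $S$ is independent of the data and of $U$. Conditionally on these, $\E|B'|\le2\delta m_0$, and by Fact~\ref{fact:ros},
\[
\E\Bigl\|\sum_{i\in G'}\xi_i\xi_i^\top\Bigr\|\le4Lm_0+O(Lr\log(2r)/\delta)\le5Lm_0.
\]
By the inequalities of Chebyshev and Markov, with probability at least $0.997$,
\[
m_0/2\le m\le2m_0,\qquad|B'|\le2000\,\delta m_0\le\zeta_0m,\qquad\frac1m\sum_{i\in G'}\xi_i\xi_i^\top\preceq\nu I.
\]
Conditionally on $S$ alone, the vectors $(h_i)_{i\in S}$ are i.i.d. When $m\ge m_0/2$, Fact~\ref{fact:stable} and Lemma~\ref{lem:cert} show that they are stable and have $\val_{\zeta_0}\le1/100$, except with probability $0.02$.

\paragraph{The preconditioner.}
In either case Lemma~\ref{lem:low} and \eqref{eq:split} give $\Gamma_0\asymp U^\top\Sigma U+LI$. With $\Pi=UU^\top$, it follows that $U\Gamma_0U^\top+LP\asymp\Pi\Sigma\Pi+LI$. By \eqref{eq:outside}, every $u$ satisfies
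\[
\bigl|\,\|u\|_\Sigma-\|\Pi u\|_\Sigma\bigr|\le\|Pu\|_\Sigma\le\sqrt{128L}\,\|u\|.
\]
Hence $\Pi\Sigma\Pi+LI\asymp\Sigma+LI$, and $\Gamma=C_2(U\Gamma_0U^\top+LP)$ is as required for a suitable constant $C_2$. If $\Gamma_0=FF^\top$ is a Cholesky factorization, take
\[
W=C_2^{-1/2}\bigl(UF^{-1}U^\top+L^{-1/2}P\bigr).
\]
Computing all the $z_i$ and $WX_i$ takes time $\tO(\cM+dk^2)$. Since $m=\tO(k^2)$ and $r=\tO(k)$, Lemma~\ref{lem:low} takes time $\tO(k^{21.5})$. The failure probabilities add up to less than $0.05$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cert}}\label{sec:cert}

\begin{proof}
First let the $h_i$ be standard Gaussian, and put $A_i=h_ih_i^\top-I$.

\paragraph{Reduction to a spectral norm.}
Let $Q\in\cK_k$ with $\tr Q_{00}\le1$, and set $t=\sum_{i\ge1}\ip{A_i,Q_{ii}}$. Then $\sum_ih_i^\top Q_{ii}h_i\le t+\zeta m$. Since $Q\succeq0$, we can write $Q_{ij}=U_iU_j^\top$ for some matrices $U_0,\dots,U_m$. The constraint $Q_{ii}=Q_{0i}$ gives $t=\ip{U_0,\sum_iA_iU_i}$. As $\|U_0\|_F\le1$,
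\[
t^2\le\Bigl\|\sum_iA_iU_i\Bigr\|_F^2=\sum_{i,j\ge1}\ip{A_iA_j,Q_{ij}}.
\]
The blocks $Q_{ij}$ are symmetric, so we may replace $A_iA_j$ by its transpose $A_jA_i$. Let $H$ be the block matrix with $H_{ij}=A_jA_i$ for $i\ne j$ and $H_{ii}=0$. By (K1) and $\sum_{i\ge1}\tr Q_{ii}\le\zeta m$,
\begin{equation}\label{eq:val}
\val_\zeta(h)\le\zeta+\frac1m\Bigl(\Bigl\|\sum_iA_i^2\Bigr\|+\zeta m\|H\|\Bigr)^{1/2}.
\end{equation}

\paragraph{The diagonal term.}
Define
\[
b_1=\max_i\|h_i\|^2,\qquad b_2=\max_{i\ne j}\ip{h_i,h_j}^2,\qquad b_3=\Bigl\|\sum_ih_ih_i^\top\Bigr\|.
\]
Since $m\ge k$, standard Gaussian tail bounds show that their $L^3$ norms are $O(k+\log m)$, $O(k\log^2m)$ and $O(m)$, respectively. From
\begin{equation}\label{eq:square}
A_i^2\preceq\|h_i\|^2h_ih_i^\top+I
\end{equation}
we get $\E\|\sum_iA_i^2\|\le\E[b_1b_3]+m\lesssim m(k+\log m)$.

\paragraph{The off-diagonal term.}
Let $\Xi$ be the norm of the Gram matrix $(\ip{A_j,A_l})_{j,l\in[m]}$. It equals $\|\sum_j\mathrm{vec}(A_j)\mathrm{vec}(A_j)^\top\|$. We have $\E\ip{A_j,N}^2\le2\|N\|_F^2$ for every matrix $N$, and $\|A_j\|_F^2\le b_1^2+k$. So Fact~\ref{fact:ros} gives
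\[
\E\,\Xi\lesssim m+k^2\log^3m.
\]

For a partition $[m]=\mathcal I\sqcup\mathcal J$, let $H_{\mathcal I\mathcal J}$ keep only the blocks of $H$ in $\mathcal I\times\mathcal J$. The average of $H_{\mathcal I\mathcal J}$ over all partitions is $H/4$, so it suffices to bound $\E\|H_{\mathcal I\mathcal J}\|$ for a fixed partition. Condition on $(h_j)_{j\in\mathcal J}$. The block rows $H_i=(A_jA_i)_{j\in\mathcal J}$, for $i\in\mathcal I$, are then independent, and
\[
\|H_{\mathcal I\mathcal J}\|^2=\Bigl\|\sum_{i\in\mathcal I}H_i^\top H_i\Bigr\|.
\]

Wick's formula gives $\E[A_iNA_i]=\tr(N)I+N^\top$ for a fixed matrix $N$. Hence the $(j,l)$ block of $\E_{h_i}[H_i^\top H_i]$ is $\ip{A_j,A_l}I+A_lA_j$. The first summands form a matrix of norm at most $\Xi$. For the second summands, take $x=(x_j)_{j\in\mathcal J}$ and define the tensor $F_{abc}=\sum_j(A_j)_{ab}(x_j)_c$. Then
\[
\sum_{j,l}x_j^\top A_lA_jx_l=\sum_{a,b,c}F_{abc}F_{bca}\le\|F\|_F^2\le\Xi\|x\|^2.
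\]
Therefore $\|\E_{h_i}[H_i^\top H_i]\|\le2\Xi$.

Next, $A_jh_i=\ip{h_i,h_j}h_j-h_i$. Together with \eqref{eq:square}, this gives
\[
\|H_i\|^2=\Bigl\|\sum_{j\in\mathcal J}A_jA_i^2A_j\Bigr\|\le2b_1(b_2b_3+mb_1)+b_1b_3+m.
\]
By H\"older's inequality, $\E\max_i\|H_i\|^2\lesssim mk^2\log^3m$. Apply Fact~\ref{fact:ros} conditionally and then take expectations. We obtain $\E\|H_{\mathcal I\mathcal J}\|^2\lesssim m^2+mk^2\log^4m$, and so
\[
\E\|H\|\lesssim m+k\sqrt m\log^2m.
\]

\paragraph{Completing the proof.}
By \eqref{eq:val} and Jensen's inequality,
\begin{equation}\label{eq:Eval}
\E\sqrt{\val_\zeta(h)}\lesssim\Bigl(\zeta+\frac{k+\log m}m+\frac{\zeta k\log^2m}{\sqrt m}\Bigr)^{1/4}.
\end{equation}
The function $\sqrt{\val_\zeta}$ is a finite supremum of seminorms on $\R^{mk}$, so it is a seminorm. A concatenation of independent $K$-sub-Gaussian vectors is $K$-sub-Gaussian. By Fact~\ref{fact:tal}, \eqref{eq:Eval} therefore holds in the general case.

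If $m\le(k+2)^4$, the last term in the parentheses is at most $16/\sqrt C$. Otherwise it is at most $m^{-1/4}\log^2m$, and $m\ge C$. So for small $\zeta_0$ and large $C$ we have $\E\sqrt{\val_\zeta(h)}\le10^{-3}$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:huber}

Compute $W$ by Theorem~\ref{thm:pre}. The vectors $x_i=WX_i/\sqrt2$ satisfy $M_{\mathbf 1,G}\preceq W\Sigma W^\top\preceq I$. Apply Lemma~\ref{lem:defl} to them with $k=0$. With probability at least $0.94$, the $g_i$ are stable and we have safe weights $w$ with
\begin{equation}\label{eq:final}
\frac1n\sum_iw_iX_iX_i^\top\preceq64\,\Gamma,\qquad\Gamma\preceq O(\kappa_k)\,\Sigma.
\end{equation}
The second inequality uses $LI\preceq\kappa_k\Sigma$.

Let $A_0=30/\sqrt\gamma$. For $\rho>0$, let $\psi_\rho$ clip its argument to $[-A_0\rho,A_0\rho]$, and let $\phi_\rho(x)=\int_0^x\psi_\rho$ be the corresponding Huber loss. Define
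\[
F_\rho(b)=\frac1n\sum_iw_i\,\phi_\rho(Y_i-\ip{X_i,b}),\qquad\alpha=C_3\bigl(\sqrt{\eps\kappa_k}+\sqrt{d/n}\bigr),
\]
where $C_3$ is a large constant. We choose $c$ and $C$ in Theorem~\ref{thm:main} so that $\alpha\le1/8$ and $\eps\le\gamma/4$.

\begin{lemma}\label{lem:huber}
Except on a further event of probability $0.02$, the following holds for all $\rho\in\{\sigma,2\sigma,4\sigma,\dots\}$, all $t\in[8\alpha\rho,\rho]$ and all $b\in\R^d$:
\[
F_\rho(b)<F_\rho(\beta)+t^2/8\quad\Longrightarrow\quad\|b-\beta\|_\Sigma<t.
\]
\end{lemma}

\begin{proof}
Let $s_\rho=\frac1n\sum_i\psi_\rho(\eta_i)g_i$. The summands are independent and centered, so $\E\|s_\rho\|^2\le\sigma^2d/n$. Summing over the dyadic values of $\rho$ gives $\E\sum_\rho\|s_\rho\|^2/\rho^2\le\frac43d/n$. By Markov's inequality, with probability at least $0.98$,
\[
\|s_\rho\|\le12\rho\sqrt{d/n}\ \text{ for all these $\rho$},\qquad\frac1n\sum_i\eta_i^2\le100\sigma^2.
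\]

\emph{The gradient at $\beta$.} With $a=w\mathbf 1_G$,
\[
-\nabla F_\rho(\beta)=\Sigma^{1/2}s_\rho-\frac1n\sum_i(1-a_i)\psi_\rho(\eta_i)X_i^*+\frac1n\sum_{i\in B}w_i\psi_\rho(Y_i-\ip{X_i,\beta})X_i.
\]
Take the inner product with a vector $u$ and apply Cauchy--Schwarz. By \eqref{eq:safe} and stability, the second term contributes at most $2A_0\rho\sqrt\eps\,\|u\|_\Sigma$. By \eqref{eq:final}, the third contributes at most $8A_0\rho\sqrt\eps\,\|u\|_\Gamma\lesssim\rho\sqrt{\eps\kappa_k}\,\|u\|_\Sigma$. Thus
\[
|\ip{\nabla F_\rho(\beta),u}|\le\alpha\rho\|u\|_\Sigma.
\]

\emph{Curvature.} Let $\|u\|_\Sigma=t\le\rho$. Let $J$ be the set of indices for which both $|\eta_i|$ and $|\ip{X_i^*,u}|$ are at most $A_0\rho/2$. Since $\frac1n\sum_i\ip{X_i^*,u}^2\le2\rho^2$, at most $408n/A_0^2\le\gamma n/2$ indices lie outside $J$. Every summand of $F_\rho$ is convex, and those with $i\in G\cap J$ are quadratic on the segment from $\beta$ to $\beta+u$. By \eqref{eq:safe}, stability applies to the weights $w\mathbf 1_{G\cap J}$, and so
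\[
F_\rho(\beta+u)-F_\rho(\beta)\ge-\alpha\rho t+\frac1{2n}\sum_{i\in G\cap J}w_i\ip{X_i^*,u}^2\ge-\alpha\rho t+\frac{t^2}4\ge\frac{t^2}8.
\]
By convexity along rays from $\beta$, the lower bound $t^2/8$ also holds whenever $\|u\|_\Sigma\ge t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t$ run in decreasing order over the numbers $2^j\sigma$, $j\in\mathbb Z$, with $8\alpha\sigma\le t\le R\sigma$. Stage $t$ receives $b_0$ with $\|b_0-\beta\|_\Sigma\le2t$, and returns $b$ with $\|b-\beta\|_\Sigma<t$. The first stage can take $b_0=0$. There are $\tO(1)$ stages, and the last has $t<16\alpha\sigma$, which is the claimed error.

In stage $t$ put $\rho=\max\{t,\sigma\}$, so that $8\alpha\rho\le t\le\rho$. By Lemma~\ref{lem:huber}, $F_\rho$ has a minimizer $b^\star$, and $\|b^\star-\beta\|_\Sigma<t$. By the same lemma, it suffices to find $b$ with $F_\rho(b)-F_\rho(b^\star)<t^2/8$.

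We optimize in the coordinates $b=W^\top b'$. There the covariates are $WX_i$, and $\|\cdot\|_\Gamma$ becomes the Euclidean norm. By \eqref{eq:final}, the objective is $64$-smooth, and the initial distance to $b^\star$ is at most $\Delta=O(t\sqrt{\kappa_k})$. We use the faster of two standard methods \cite{Bub15}.
\begin{itemize}
\item Accelerated gradient descent has gap $O(\Delta^2/N^2)$ after $N$ steps. So $O(\sqrt{\kappa_k})$ steps suffice, each of cost $O(nd)$.
\item By \eqref{eq:final}, the gradient of a uniformly random summand has mean squared norm at most $64A_0^2\rho^2d$. Averaged stochastic gradient descent thus has expected gap $O(\Delta\rho\sqrt{d/N})$ after $N$ steps, each of cost $O(d)$. This is at most $t^2/20$ for some
\[
N=O(d\kappa_k\rho^2/t^2)=O(d\kappa_k/\alpha^2)=O(d/\eps).
\]
We run it $\tO(1)$ times and keep the output with the least value of $F_\rho$. By Markov's inequality, all stages then succeed with probability at least $0.99$.
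\end{itemize}
The total failure probability is at most $0.09$. The total time is
\[
\tO\bigl(\cM+dk^2+k^{22}+\min\{nd\sqrt{\kappa_k},\,d^2/\eps\}\bigr).
\]
For $k\le d^{1/11}$, the first three terms are $\tO(nd)$.
\end{proof}

\section{Low-Degree Lower Bound}\label{sec:lb}

For two distributions $\cP$ and $\cQ$ on data sets, the \emph{degree-$D$ advantage} is
\[
\Adv^{\le D}=\sup_{\deg f\le D}\frac{\E_\cP f}{\sqrt{\E_\cQ f^2}}.
\]
A bound of $1+o(1)$ for polylogarithmic $D$ is standard evidence that the two distributions cannot be distinguished efficiently.

\subsection{Main result}

\begin{definition}[Hard instance]\label{def:hard}
Let $\Lambda=\mathrm{diag}(\ell_1,\dots,\ell_d)$ with $\ell_1\ge\dots\ge\ell_d\ge\mu>0$. Let $1\le k<d$, $\kappa_k=\ell_{k+1}/\mu\ge2$, $\eps\le1/50$, and $0<\alpha\le\min\{1,\sqrt{\eps\kappa_k}/100\}$. For a unit vector $v$ supported on the first $k+1$ coordinates, let $\mathcal D_v$ be the Gaussian linear model with
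\[
\Sigma_v=\Lambda^{1/2}\bigl(I-(1-1/\kappa_k)vv^\top\bigr)\Lambda^{1/2},\qquad\beta_v=\alpha\sqrt{\kappa_k}\,\Lambda^{-1/2}v,\qquad\eta\sim\cN(0,1-\alpha^2).
\]
\end{definition}

The block of $\Sigma_v$ on the first $k+1$ coordinates is at least $(\ell_{k+1}/\kappa_k)I=\mu I$, and $\Sigma_v$ agrees with $\Lambda$ elsewhere. Hence $\mu I\preceq\Sigma_v\preceq\Lambda$. Also $\|\beta_v\|_{\Sigma_v}=\alpha$.

\begin{theorem}\label{thm:lb}
There are distributions $\mathcal D'_v$ with $d_{\mathrm{TV}}(\mathcal D'_v,\mathcal D_v)\le\eps/2$ for which the following holds. Under $\cQ$, draw $n$ samples from $\cN(0,\Lambda)\times\cN(0,1)$. Under $\cP$, draw $v$ uniformly, and then draw $n$ samples from $\mathcal D_v'$. If $n\ge k$ and $\theta=nD^2/(\eps^2k^2)$ is below a small absolute constant, then
\[
(\Adv^{\le D})^2\le1+O(\theta).
\]
\end{theorem}

\begin{proof}
Let $Z=\Lambda^{-1/2}X$ and $x=\ip{Z,v}$. Under $\mathcal D_v$, the part of $Z$ orthogonal to $v$ is standard Gaussian and independent of $(x,y)$. The label $y$ is standard Gaussian, and
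\[
x\mid y\sim\cN(m_y,s^2),\qquad m_y=\frac{\alpha y}{\sqrt{\kappa_k}},\qquad s^2=\frac{1-\alpha^2}{\kappa_k}\le\frac12.
\]
We define $\mathcal D'_v$ by changing only this conditional law.

\paragraph{Moment matching.}
Let $p_y=\eps(1+y^2)/4$. If $p_y\ge1$, the new conditional law is $\cN(0,1)$. Otherwise it is
\[
(1-p_y)\,\cN(m_y,s^2)+p_y\,\mathrm{Law}\bigl(V_y/\sqrt{p_y}\bigr).
\]
This mixture has first three moments $0,1,0$ if $V_y$ has first three moments
\[
t_1=-\frac{(1-p_y)m_y}{\sqrt{p_y}},\quad t_2=1-(1-p_y)(m_y^2+s^2),\quad t_3=-(1-p_y)\sqrt{p_y}\,(m_y^3+3m_ys^2).
\]
Since $|m_y|\le\sqrt{p_y}/50$, we have $|t_1|\le0.02$, $0.49\le t_2\le1$ and $|t_3|\le0.04$. We can therefore set
\[
\Pr[V_y=\pm1]=\frac{t_2}{10}\pm\frac{4t_1-t_3}6,\qquad\Pr[V_y=\pm2]=\frac{t_2}{10}\pm\frac{t_3-t_1}{12},
\]
and put the remaining mass at $0$. These probabilities are nonnegative and give the required moments. The total variation distance is at most $\E p_y=\eps/2$.

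\paragraph{Hermite coefficients.}
Let $\mathsf H_j$ be the normalized Hermite polynomials, and let $c_j(y)=\E[\mathsf H_j(x)\mid y]$ under $\mathcal D_v'$. Then $c_0=1$ and $c_1=c_2=c_3=0$. For $g\sim\cN(0,1)$, $a\in\R$ and $0\le b\le1$, the generating function of the $\mathsf H_j$ gives
\[
|\E\,\mathsf H_j(a+bg)|=\frac{|\E(a+\mathrm i\sqrt{1-b^2}\,g)^j|}{\sqrt{j!}}\le\frac{(|a|+\sqrt j)^j}{(j/e)^{j/2}}\le(2+2|a|)^j.
\]
When $p_y<1$, apply this to the Gaussian component, and with $b=0$ to the atoms. Since $p_y\ge\eps/4$, for $j\ge4$ we get
\[
|c_j(y)|\le3^j+6^jp_y^{1-j/2}\le12^j\eps^{1-j/2}.
\]
When $p_y\ge1$, these coefficients vanish. Thus $\omega_j:=\E\,c_j(y)^2\le\eps^2(144/\eps)^j$ for $j\ge4$.

\paragraph{The advantage.}
For one sample and a multi-index $a\in\mathbb N^d$ with $|a|=j$, comparing generating functions gives
\[
\E[\mathsf H_a(Z)\mid y,v]=\sqrt{j!/a!}\;v^a\,c_j(y).
\]
The labels are independent of $v$, and they have the same law under $\cP$ and $\cQ$. Expand a test $f$ in the Hermite basis of $(Z_1,\dots,Z_n)$, with coefficients that depend on the labels. By Cauchy--Schwarz and the multinomial theorem,
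\[
(\Adv^{\le D})^2\le\sum_{\substack{\mathbf a\in\mathbb N^{n\times d}\\|\mathbf a|\le D}}\E\Bigl[\E_\cP[\mathsf H_{\mathbf a}\mid y_1,\dots,y_n]^2\Bigr]=\sum_{\substack{\mathbf j\in\mathbb N^n\\|\mathbf j|\le D}}\E\ip{v,v'}^{|\mathbf j|}\prod_{i=1}^n\omega_{j_i},
\]
where $v'$ is an independent copy of $v$.

We have $|\E\ip{v,v'}^p|\le(p/k)^{p/2}$. A nonzero term with $|\mathbf j|=p>0$ has $l\le p/4$ nonzero entries. For each $l$ there are at most $n^l\binom{p-1}{l-1}$ such vectors $\mathbf j$. So the terms of degree $p$ contribute at most
\[
2^p\max\{1,n\eps^2\}^{p/4}\Bigl(\frac{144}\eps\Bigr)^p\Bigl(\frac pk\Bigr)^{p/2}\le\Bigl(288^4\,\frac{D^2\max\{1,n\eps^2\}}{\eps^4k^2}\Bigr)^{p/4}.
\]
Since $n\ge k$, we have $D^2/(\eps^4k^2)\le\theta^2\le\theta$. The last display is therefore at most $(288^4\theta)^{p/4}$. Summing over $p\ge4$ proves the theorem.
\end{proof}

\subsection{Reduction}

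\begin{lemma}\label{lem:red}
Suppose that, for every $v$, an estimator given $n$ $\eps$-corrupted samples from $\mathcal D_v$ achieves $\|\widehat\beta-\beta_v\|_{\Sigma_v}\le\alpha/10$ with probability at least $1-\delta$. Then one call to it and $O(\log(1/\delta))$ further samples distinguish the two hypotheses of Theorem~\ref{thm:lb}, with error probability at most $2\delta+e^{-\eps n/6}$ under each.
\end{lemma}

\begin{proof}
By coupling and a Chernoff bound, $n$ samples from $\mathcal D_v'$ are $\eps$-corrupted samples from $\mathcal D_v$, except with probability $e^{-\eps n/6}$. Run the estimator. If $\widehat\beta=0$, answer $\cQ$. Otherwise compute $S=\ip{X,\widehat\beta}/\|\widehat\beta\|_\Lambda$ on each further sample.

Under $\cQ$, the variable $S$ is standard Gaussian, so $\Pr[|S|\le1]<0.69$.

Under $\cP$, suppose that the estimator succeeds. Then $\|\widehat\beta\|_{\Sigma_v}\le1.1\alpha$. Since $\Lambda\preceq\kappa_k\Sigma_v$ and $\|\beta_v\|_\Lambda=\alpha\sqrt{\kappa_k}$, we also have $\|\widehat\beta\|_\Lambda\ge0.9\alpha\sqrt{\kappa_k}$. So $S$ is within total variation distance $0.01$ of a centered Gaussian with standard deviation at most $1.1/(0.9\sqrt2)<0.87$. Hence $\Pr[|S|\le1]>0.73$.

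Compare the empirical frequency of $|S|\le1$ with $0.71$, and apply Hoeffding's inequality.
\end{proof}

Taking $\alpha=\min\{1,\sqrt{\eps\kappa_k}\}/100$ gives Theorem~\ref{thm:lbinf}. When $\eps\kappa_k\ge10^4$, we may instead let $\alpha$ tend to $1$, so that the noise variance tends to zero. For $k$ above the threshold, this is evidence that an assumption such as $\eps\kappa_k\lesssim1$ is needed for any error bound proportional to $\sigma$.

\section{Conclusion}

The error and the tolerable corruption rate of efficient robust regression need not depend on the top of the spectrum. With $n$ samples, about $\sqrt n/\eps$ leading eigenvalues can be ignored in polynomial time, and our low-degree bound indicates that no more can be, up to logarithmic factors. We achieve near-linear time only for $k\le d^{1/11}$, a limit set by the semidefinite program in Lemma~\ref{lem:low}. It remains open whether near-linear time is possible up to the threshold $\sqrt n/\eps$.

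\end{document}
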